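# On the repeated use of historical estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A study that uses historical estimates publishes an estimate of its own, which becomes historical in turn. We ask what it should publish. We consider equally large studies of one population, each able to re-estimate the earlier targets, and work with linear reports in the large sample limit. Publishing the efficient estimator can slow the whole sequence down. Suppose the influence functions of the targets are independent Gaussian vectors whose covariance has eigenvalues of order $k^{-a}$, with $3/2<a<3$. Then the expected variance after $T$ studies is of exact order $T^{-a/3}$, which is polynomially larger than necessary. Publishing the stand-alone estimate as well does not close the gap. The remedy is to replace the weight matrix of the efficient estimator by its square root. For independent, identically distributed targets satisfying a fourth moment condition, this rule is within a constant factor of the best rule that publishes one number per study. For arbitrary targets, the worst-case average variance inflation is of order $T^{1/3}$ for the efficient estimator and at most of order $\log^2T$ for the square root. It is polynomial for every other power in $[0,1]$.

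## 1. Introduction

Many populations are studied repeatedly, by investigators whose questions are related but not identical. Diagnostic studies report the sensitivity of one marker at different cut-offs (Steinhauser et al. 2016). Epidemiologists fit different regression models to one outcome (Chatterjee et al. 2016). Social surveys report poverty rates at different poverty lines. What passes from one study to the next is often an estimate rather than a data set.

How a single study should use such estimates is well understood. Davidov and Rudas (2020) call a problem Type II when the current data allow the historical parameters to be re-estimated. For such problems they combine the current and historical estimates with inverse variance weights, and adjust the estimate of the new parameter by regression. Zhang et al. (2020) give a related likelihood method. Hu et al. (2022) prove that an estimator of this form attains the semiparametric efficiency bound.

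These results take the historical estimates as given. Once the method is adopted, however, the output of each analysis is an input to the later ones. An efficient estimator makes little use of its own data on matters that the literature already knows well, so it passes on little new information about them. These may be the matters on which later studies depend most. Davidov and Rudas raise the subject of publication standards in their discussion. We take up one precise question on that subject: which estimate should be published, if it is going to be used as a historical estimate?

We assume a common population, equal study sizes and linear reports, and we let the study size tend to infinity first. There are three findings.

1. For Gaussian targets with polynomially decaying eigenvalues we find the exact rate at which a sequence of efficient studies learns, apart from two boundary cases. When the eigenvalues decay like $k^{-2}$, the expected variance available after $T$ studies is of order $T^{-1/2}$ if stand-alone estimates are published. It is of order $T^{-2/3}$ if efficient estimates are published, and $T^{-3/4}$ if both are. The best order possible with one number per study is $T^{-1}\log^2T$.
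2. Taking the square root of one weight matrix in the Davidov–Rudas estimator attains the best order. This holds for independent targets from any distribution satisfying a fourth moment condition. The rule needs no knowledge of that distribution or of $T$.
3. For arbitrary sequences of targets, the square root is the only power in $[0,1]$ that avoids a polynomial loss.

Thus a sequence of individually inefficient estimators can be polynomially more accurate than a sequence of efficient ones.

The closest antecedent that we know is Vives (1993). There, agents act optimally on one scalar parameter, their actions are observed with noise, and public precision grows like $T^{1/3}$. Our reports are observed exactly, and the new part of each target plays the role of his noise. Liang and Mu (2018) let myopic agents with a common target choose among finitely many sources. The resulting loss is in the constant rather than the rate. Blocker and Meng (2013) and Andrews and Shapiro (2021) explain why the best summary for later users need not be the best estimate. Zhu and Lafferty (2018) and Szabó et al. (2023) quantify the cost of short reports when all sites address one common problem. Allocating information according to the square root of a second moment matrix is classical in optimal design (Pukelsheim 2006), and such a square root is learned online by Duchi et al. (2011). Here it must arise from one unbiased estimate per study, each aimed at that study's own target.

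Section 2 sets up the model and Section 3 states the theorems. Section 4 contains a numerical illustration and an application to study-specific thresholds. Section 5 discusses the limitations. The proofs are in the Appendix.

## 2. Notation and formulation

Studies $\mathcal S_1,\mathcal S_2,\dots$ observe independent random samples of size $n$ from one distribution. The target of $\mathcal S_t$ is a real functional $\theta_t$ of that distribution. Each study can estimate its own target and all earlier targets from its own data. The estimator of $\theta_s$ is asymptotically linear with influence function $c_s\ne0$. We regard $c_s$ as an element of the separable Hilbert space $H$ of square integrable functions with mean zero, and refer to it too as a target.

For $\mathcal S_t$ the historical parameter is $\eta=(\theta_1,\dots,\theta_{t-1})^\top$. Let $\hat\eta$ be the vector of published estimates, with asymptotic variance $\Sigma$. Let $(\tilde\theta,\tilde\eta)$ be the estimates of $(\theta_t,\eta)$ from the current data. Their asymptotic variance $\Upsilon$ is the Gram matrix of the targets. All variances are multiplied by $n$. For linearly independent targets put
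$$R=\Upsilon_{\theta\eta}\Upsilon_{\eta\eta}^{-1},\qquad W=(\Upsilon_{\eta\eta}^{-1}+\Sigma^{-1})^{-1}\Upsilon_{\eta\eta}^{-1}.$$
The matrix $W$ is diagonalizable with eigenvalues in $(0,1)$. For $p\in[0,1]$, *rule $p$* publishes
$$\hat\theta_t=\tilde\theta-R(I-W^p)(\tilde\eta-\hat\eta).\tag{1}$$
The first study publishes $\tilde\theta$. We call $p=0$ the *stand-alone rule*. The *efficient rule* $p=1$ is the estimator $\bar\theta_C$ of Davidov and Rudas (2020). We propose the *square-root rule* $p=1/2$.

Our theorems are stated in the following limit model. Study $t$ observes
$$X_t(f)=\langle f,\omega\rangle+Z_t(f),\qquad f\in H,$$
where $\omega\in H$ is unknown and $\theta_t=\langle c_t,\omega\rangle$. The $Z_t$ are independent centered Gaussian processes with covariance $\langle f,g\rangle$.

A *linear report* is $X_t(u_t)$ plus a known linear combination of earlier reports. A *rule* chooses $u_t$ and the combination from $c_1,\dots,c_t$. Given the earlier reports, the new one is equivalent to $X_t(v_t)$, where $v_t=u_t/\|u_t\|$. Put
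$$A_t=I+\sum_{s\le t}v_s\otimes v_s,\qquad V_t=\langle c_t,A_{t-1}^{-1}c_t\rangle.\tag{2}$$
By the Gauss–Markov theorem, $V_t$ is the variance of the best linear unbiased estimator of $\theta_t$ from $X_t$ and the earlier reports. If a study publishes several numbers, its term in (2) is the projection onto the span of the corresponding vectors $u$.

Writing $A=A_{t-1}$, rule $p$ in the limit model is
$$\hat\theta_t=X_t(A^{-p}c_t)+\sum_{s<t}\langle v_s,\varphi(A)c_t\rangle X_s(v_s),\qquad \varphi(x)=\frac{1-x^{-p}}{x-1},\tag{3}$$
with $\varphi(1)=p$. This definition does not require linear independence.

**Lemma 1.** *(i) The estimator (3) is unbiased. Its variance equals $V_t$ when $p=1$ and is at most $2V_t$ when $p=1/2$.*

*(ii) Fix linearly independent $c_1,\dots,c_T$, and let each study use (1) with a known exponent. Then $\Sigma$ is a continuous function of $\Upsilon_{\eta\eta}$. If each study substitutes a consistent estimator of its $\Upsilon$, then $\sqrt n(\hat\theta_t-\theta_t)_{t\le T}$ converges in distribution, as $n\to\infty$, to the vector of errors of (3).*

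In particular, no covariances need to be published. It suffices to know the earlier targets and the rule that was followed.

We write $\preceq$ for the Loewner order. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These may depend on the distribution of the targets and on $p$, but not on $T$, $t$ or $k$.

## 3. Results

### 3.1 Random targets

Suppose that $c_1,c_2,\dots$ are independent copies of a nonzero random vector $c$, independent of the data, with $\mathbb E\|c\|^2<\infty$. Let $\Lambda=\mathbb E(c\otimes c)$ have positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and corresponding orthonormal eigenvectors $e_k$. Put $\xi_k=\langle c,e_k\rangle/\sqrt{\lambda_k}$. We assume that, for some $\kappa\ge1$,
$$\mathbb E\big(\xi_k^2\langle c,z\rangle^2\big)\le\kappa\,\mathbb E\langle c,z\rangle^2\qquad\text{for all }k\text{ and all }z\in H.\tag{4}$$
This holds with $\kappa=3$ for centered Gaussian $c$. It also holds whenever $\xi_k^2\le\kappa$ for all $k$.

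The *risk* of a rule after $T$ studies is $r_T=\mathbb EV_{T+1}$, the expected variance available to the next study. The benchmark is
$$r_T^*=\inf\Big\{\sum_k\frac{\lambda_k}{1+b_k}:\ b_k\ge0,\ \sum_kb_k\le T\Big\}.$$

**Theorem 3.1.** *Let the targets be independent and identically distributed and satisfy (4). For every $T\ge1$:*

*(i) Any rule with at most $m$ linear reports per study has $r_T\ge r_T^*/m$, even if it uses the distribution of the targets.*

*(ii) The square-root rule has $r_T\le5\kappa\,r_T^*$. The estimate that it publishes in study $T+1$ has expected variance at most $10\kappa\,r_T^*$.*

The constant does not depend on the dimension or on the eigenvalues. The next theorem shows that the customary choices have no such guarantee.

**Theorem 3.2.** *Let the targets be independent copies of a centered Gaussian vector with $\lambda_k\asymp k^{-a}$, where $a>1$. For $T\ge2$:*

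*(i) The square-root rule has*
$$r_T\asymp r_T^*\asymp\begin{cases}T^{-(a-1)},&a<2,\\ T^{-1}\log^2T,&a=2,\\ T^{-1},&a>2.\end{cases}$$

*(ii) The stand-alone rule has $r_T\asymp T^{-(a-1)/a}$.*

*(iii) The efficient rule has $r_T\asymp T^{-a/3}$ if $3/2<a<3$. It has $r_T\asymp r_T^*$ if $a<3/2$ or $a>3$.*

*(iv) If $3/2<a<3$ and every study publishes both its stand-alone estimate and its best linear unbiased estimate, then $r_T\asymp T^{-3(a-1)/(2a)}$.*

For $3/2<a<3$ the four exponents are strictly ordered:
$$\frac{a-1}{a}<\frac a3<\frac{3(a-1)}{2a}<\min(a-1,1).$$
Pooling all the raw data gives risk $\operatorname{tr}\Lambda/(T+1)$. When $a>2$, the square-root rule attains this order with one number per study.

**Remark 1.** The following heuristic explains the exponent $1/2$. If $A_t$ were diagonal with entries $a_k$, rule $p$ would increase $a_k$ at a rate proportional to $\lambda_ka_k^{-2p}$. The large entries would then be proportional to $\lambda_k^{1/(1+2p)}$, whereas the benchmark calls for $\lambda_k^{1/2}$. The proofs do not use this approximation, since the rank one increments of $A_t$ are not small and depend on the whole past. They rest instead on an exact inequality for the expected diagonal of $A_t^{-1}$, given in Lemma 2.

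### 3.2 Arbitrary targets

Research questions need not be independent or identically distributed. For a fixed sequence of targets and a positive semidefinite operator $Q$ with $\operatorname{tr}Q\le T$, let
$$V_t^Q=\langle c_t,(I+Q)^{-1}c_t\rangle.$$
Any scheme with one linear report per study, even one that knows all the targets in advance, has variances at least $V_t^Q$ for some such $Q$. For infinite dimensional $H$, define the worst-case average inflation of rule $p$ by
$$L_T(p)=\sup_{c_1,\dots,c_T,\,Q}\ \frac1T\sum_{t=1}^T\frac{V_t}{V_t^Q}.$$

**Theorem 3.3.** *We have*
$$L_T(0)\asymp T^{1/2},\qquad L_T(1)\asymp T^{1/3},\qquad L_T(1/2)\le1+\tfrac14(4+\log T)^2.$$
*Moreover, $L_T(p)\gtrsim T^{1/2-p}$ for $0\le p<1/2$, and $L_T(p)\gtrsim T^{(2p-1)/(2p+1)}$ for $1/2<p\le1$.*

**Remark 2.** One logarithm is unavoidable against this benchmark. If a single unit target is repeated, every rule has $V_t\ge1/t$, while $V_t^Q$ can equal $1/(T+1)$.

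## 4. Illustrations and applications

### 4.1 One historical estimate

Let $\Upsilon_{\theta\theta}=\Upsilon_{\eta\eta}=1$, $\Upsilon_{\theta\eta}^2=0.99$ and $\Sigma=1/99$. Then $W=0.01$. The target has an old component, along the influence function of $\eta$, and an orthogonal new component. They contribute $0.0099$ and $0.01$, respectively, to the efficient variance. Table 1 shows how each rule divides the unit of information $\|v_t\|^2=1$ between the two directions.

| Rule | $W^p$ | Variance of the report | Old direction | New direction |
|---|---|---|---|---|
| Stand-alone | 1 | 1 | 0.990 | 0.010 |
| Square-root | 0.1 | 0.0280 | 0.497 | 0.503 |
| Efficient | 0.01 | 0.0199 | 0.010 | 0.990 |

*Table 1. Accuracy of a report and the information that it passes on.*

Each extreme rule neglects one of two nearly equal sources of error. The square-root rule divides its information in proportion to them.

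### 4.2 Study-specific thresholds

Let the observations have a continuous distribution function $F$. Study $t$ estimates $F(x_t)$, for instance a prevalence at its own cut-off, using empirical proportions. Suppose that the thresholds $x_t$ are drawn independently from $F$, and independently of the data. These targets are not Gaussian, but up to logarithms they behave like the case $a=2$.

**Theorem 4.1.** *For these targets and $T\ge2$, the risks satisfy*
$$\begin{aligned}(T\log T)^{-1/2}\lesssim r_T&\lesssim T^{-1/2}&&\text{under the stand-alone rule,}\\ T^{-2/3}\log^{-2}T\lesssim r_T&\lesssim T^{-2/3}&&\text{under the efficient rule,}\\ r_T^*\le r_T&\le10\,r_T^*\asymp T^{-1}\log^2T&&\text{under the square-root rule.}\end{aligned}$$

## 5. Summary and discussion

The efficient use of historical estimates is optimal for the study at hand, but it need not be optimal as a publication standard. In the settings above it can lose a power of the number of studies. Replacing $W$ by $W^{1/2}$ at most doubles the variance for a given history. It reduces the cumulative loss to a constant under the assumptions of Theorem 3.1, and to a squared logarithm for arbitrary targets. A study may still compute the efficient estimator for its own decisions.

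The study size tends to infinity before the number of studies does, so we make no claim about the error in estimating $\Upsilon$ when $T$ is comparable to $n$. The lower bounds concern linear reports. Heterogeneous populations, unequal study sizes and studies that cannot re-estimate the earlier targets are not covered. We have not determined the exact order of the efficient rule at $a=3/2$ and $a=3$, the best constant in Theorem 3.1, or whether the second logarithm in Theorem 3.3 is needed.

## References

Andrews, I., Shapiro, J.M. (2021). A model of scientific communication. *Econometrica* 89, 2117–2142.

Blocker, A.W., Meng, X.-L. (2013). The potential and perils of preprocessing: building new foundations. arXiv:1309.6790.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, N., Chen, Y.-H., Maas, P., Carroll, R.J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *Journal of the American Statistical Association* 111, 107–117.

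Davidov, O., Rudas, T. (2020). On the use of historical estimates. arXiv preprint.

Duchi, J., Hazan, E., Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research* 12, 2121–2159.

Hu, W., Wang, R., Li, W., Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.

Lenglart, E. (1977). Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B* 13, 171–179.

Liang, A., Mu, X. (2018). Overabundant information and learning traps. arXiv:1805.08134.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM* 62, article 21.

Pukelsheim, F. (2006). *Optimal Design of Experiments*. SIAM.

Steinhauser, S., Schumacher, M., Rücker, G. (2016). Modelling multiple thresholds in meta-analysis of diagnostic test accuracy studies. *BMC Medical Research Methodology* 16, 97.

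Szabó, B., van der Vaart, A., Vuursteen, L., van Zanten, H. (2023). Optimal testing using combined test statistics across independent studies. arXiv:2310.19541.

Vives, X. (1993). How fast do rational agents learn? *Review of Economic Studies* 60, 329–347.

Zhang, H., Deng, L., Schiffman, M., Qin, J., Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. *Biometrika* 107, 689–703.

Zhu, Y., Lafferty, J. (2018). Distributed nonparametric regression under communication constraints. *Proceedings of the 35th International Conference on Machine Learning*.

## Appendix: Proofs

Within step $t$ we write $A=A_{t-1}$, $c=c_t$ and $v=v_t$. Conditional expectation given $c_1,\dots,c_{t-1}$ is denoted by $\mathbb E_{t-1}$.

### Proof of Lemma 1

(i) Unbiasedness follows from $A^{-p}+(A-I)\varphi(A)=I$. The variance is $\langle c,\psi(A)c\rangle$, where $\psi(x)=x^{-2p}+(x-1)\varphi(x)^2$. For $p=1$ we have $\psi(x)=1/x$. For $p=1/2$,
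$$\psi(x)=\frac1x\Big(1+\frac{\sqrt x-1}{\sqrt x+1}\Big)\le\frac2x.$$

(ii) We first show by induction that (1) and (3) agree in the limit model. Let $J:\mathbb R^{t-1}\to H$ have columns $c_1,\dots,c_{t-1}$. The vector $\hat\eta$ is an invertible triangular transform of $(X_s(v_s))_{s<t}$ and has mean $J^*\omega$. Hence $\Sigma$ is nonsingular, the $v_s$ are linearly independent, and $A=I+J\Sigma^{-1}J^*$. It follows that
$$AJ=J(I+\Sigma^{-1}\Upsilon_{\eta\eta})=J(W^{-1})^\top.$$
Write $c=JR^\top+c_\perp$, where $J^*c_\perp=0$. Since $Ac_\perp=c_\perp$,
$$A^{-p}c=c-J(I-W^p)^\top R^\top.$$
Thus (1) and (3) have the same term in $X_t$. Both are unbiased, so linear independence of the $v_s$ forces the remaining terms to agree.

The principal power is continuous on matrices with positive eigenvalues. By induction, $\Sigma$ and the coefficients in (1) are therefore continuous functions of the relevant Gram matrices. Formula (1) still holds when every estimate is replaced by its error. The central limit theorem and Slutsky's lemma complete the proof. ∎

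### Two lemmas for random targets

Put $s_{k,t}=\mathbb E\langle e_k,A_t^{-1}e_k\rangle$, so that $r_t=\sum_k\lambda_ks_{k,t}$.

**Lemma 2.** *Assume (4). Suppose that $A_t$ is determined by $c_1,\dots,c_t$, and that $A_t\succeq A_{t-1}+v\otimes v$ at each step, where $v=A^{-p}c/\|A^{-p}c\|$. Define*
$$\gamma_t=\mathbb E\|A_{t-1}^{-p}c_t\|^2,\qquad \tau_t=\sum_{j\le t}\gamma_j^{-1},\qquad h_{k,t}=\mathbb E\langle e_k,A_{t-1}^{-1-p}e_k\rangle.$$
*Then $s_{k,t-1}^{1+p}\le h_{k,t}\le1$, and*
$$s_{k,t-1}-s_{k,t}\ge\frac{\lambda_kh_{k,t}^2}{2\kappa\gamma_t},\tag{5}$$
$$s_{k,t}\le\Big(1+\frac{(1+2p)\lambda_k\tau_t}{2\kappa}\Big)^{-1/(1+2p)}.\tag{6}$$

*Proof.* The bounds on $h_{k,t}$ follow from Jensen's inequality and $A\succeq I$. Let $g=\|A^{-p}c\|^2$. By the Sherman–Morrison formula,
$$\langle e_k,(A^{-1}-A_t^{-1})e_k\rangle\ge\frac{\langle e_k,A^{-1}v\rangle^2}{1+\langle v,A^{-1}v\rangle}\ge\frac{\langle e_k,A^{-1-p}c\rangle^2}{2g}.$$
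Now $\mathbb E(\xi_kc)=\sqrt{\lambda_k}\,e_k$, and $c$ is independent of $A$. The Cauchy–Schwarz inequality therefore gives
$$\lambda_kh_{k,t}^2=\big\{\mathbb E\big(\xi_k\langle e_k,A^{-1-p}c\rangle\big)\big\}^2\le2\,\mathbb E(\xi_k^2g)\,(s_{k,t-1}-s_{k,t}).$$
Apply (4) conditionally on $A$, with $z=A^{-p}f$, and sum over $f$ in an orthonormal basis. This gives $\mathbb E(\xi_k^2g)\le\kappa\gamma_t$, and (5) follows.

By convexity and (5),
$$s_{k,t}^{-1-2p}-s_{k,t-1}^{-1-2p}\ge(1+2p)\,\frac{s_{k,t-1}-s_{k,t}}{s_{k,t-1}^{2+2p}}\ge\frac{(1+2p)\lambda_k}{2\kappa\gamma_t}.$$
Summing from $s_{k,0}=1$ gives (6). ∎

**Lemma 3.** *In Lemma 2 let $p=1$ and $x=\tau_T/(2\kappa)$. Then*
$$T\le14\kappa\sum_k\min\{\lambda_kx,(\lambda_kx)^{1/3}\}.$$

*Proof.* Put $y_{k,t}=\lambda_k\tau_t/(2\kappa)$ and $\Delta y_{k,t}=y_{k,t}-y_{k,t-1}$. When $p=1$ we have $\gamma_t=\sum_k\lambda_kh_{k,t}$, so
$$T=2\kappa\sum_k\sum_{t\le T}h_{k,t}\Delta y_{k,t}.$$
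Fix $k$ and drop it from the notation. The inner sum is at most $y_T$, because $h_t\le1$. It remains to bound it by $7y_T^{1/3}$.

By (5),
$$s_{t-1}^4\Delta y_t\le h_t^2\Delta y_t\le s_{t-1}-s_t,$$
so $\Delta y_t\le s_{t-1}^{-3}$. By (6), $y_{t-1}\le s_{t-1}^{-3}$. Adding these bounds gives $s_{t-1}\le(2/y_t)^{1/3}$.

Consider the consecutive indices with $y<y_t\le2y$. Over them, $\sum\Delta y_t\le2y$ and, by telescoping, $\sum h_t^2\Delta y_t\le(2/y)^{1/3}$. Hence $\sum h_t\Delta y_t\le2^{2/3}y^{1/3}$ by the Cauchy–Schwarz inequality. Summing over $y=2^{-j}y_T$, $j\ge1$, gives at most $7y_T^{1/3}$. ∎

### Proof of Theorem 3.1

(i) The numbers $b_k=\langle e_k,(A_T-I)e_k\rangle$ sum to at most $mT$. Moreover,
$$\langle e_k,A_T^{-1}e_k\rangle\ge\frac1{1+b_k}\ge\frac1{m(1+b_k/m)}.$$
Multiply by $\lambda_k$, sum over $k$ and take expectations.

(ii) For $p=1/2$ we have $\gamma_t=r_{t-1}$. Put $x_t=\tau_t/\kappa$ and
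$$B(x)=\sum_k\big(\sqrt{1+\lambda_kx}-1\big),\qquad D(x)=\sum_k\frac{\lambda_k}{\sqrt{1+\lambda_kx}}.$$
By (6), $r_t\le D(x_t)$. Hence $x_t-x_{t-1}\ge\delta$, where $\delta=1/\{\kappa D(x_{t-1})\}$.

Let $a_k=\sqrt{1+\lambda_kx_{t-1}}$. Since $\lambda_k/a_k\le D(x_{t-1})$, we have $\lambda_k\delta\le a_k\le a_k^2$. Consequently
$$B(x_t)-B(x_{t-1})\ge\sum_k\frac{\lambda_k\delta}{a_k+\sqrt{a_k^2+\lambda_k\delta}}\ge\frac{\delta D(x_{t-1})}{1+\sqrt2}\ge\varepsilon,\qquad \varepsilon=\frac2{5\kappa}.$$
By continuity there is an $x\in(0,x_T]$ with $B(x)=\varepsilon T$.

Put $y_k=\sqrt{1+\lambda_kx}-1$, so that $\lambda_kx=y_k(y_k+2)$ and $\sum_ky_k=\varepsilon T$. Since $D$ is decreasing,
$$x\,r_T\le xD(x)=\sum_k\frac{y_k(y_k+2)}{1+y_k}\le2\varepsilon T.$$
On the other hand, for $y,b\ge0$,
$$y(y+2)-(2\varepsilon y-\varepsilon^2b)(1+b)=(y-\varepsilon b)^2+2y(1-\varepsilon)+\varepsilon^2b\ge0.$$
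Thus every sequence $(b_k)$ in the definition of $r_T^*$ satisfies
$$x\sum_k\frac{\lambda_k}{1+b_k}\ge\sum_k(2\varepsilon y_k-\varepsilon^2b_k)\ge\varepsilon^2T.$$
It follows that $r_T\le(2/\varepsilon)r_T^*=5\kappa r_T^*$. The last assertion follows from Lemma 1(i). ∎

### Proof of Theorem 3.2

The lower bounds use the following lemma. Its first part is the domination argument of Lenglart (1977).

**Lemma 4.** *(i) Let $Y_t\ge0$ be determined by $c_1,\dots,c_t$, and possibly depend on $T$. If $\sum_{t\le T}\mathbb E_{t-1}Y_t=O_P(m_T)$, then $\sum_{t\le T}Y_t=O_P(m_T)$.*

*(ii) Let $G_t\ge0$ be nonincreasing, with $\mathbb E\sqrt{G_t}\lesssim(1+t)^{-\beta/2}$. If $a\ge1$ and $\beta<a$, then $\sum_{t\le T}t^{a-1}G_{t-1}=O_P(T^{a-\beta})$.*

*Proof.* (i) The sum $S_t=\sum_{j\le t}\mathbb E_{j-1}Y_j$ is determined by $c_1,\dots,c_{t-1}$. Hence $\mathbb E\sum_tY_t1\{S_t\le L\}\le L$, and
$$\Pr\Big(\sum_{t\le T}Y_t>N\Big)\le\Pr(S_T>L)+L/N.$$

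(ii) The square root of the sum is at most $\sqrt{G_0}+\sum_{2^j<T}2^{(j+1)a/2}\sqrt{G_{2^j}}$. This has expectation $\lesssim T^{(a-\beta)/2}$. ∎

**Part (i).** We have
$$\frac1{2T}\Big(\sum_{k\le T}\sqrt{\lambda_k}\Big)^2\le r_T^*\le\frac1T\Big(\sum_{k\le T}\sqrt{\lambda_k}\Big)^2+\sum_{k>T}\lambda_k.$$
The left inequality is Cauchy–Schwarz. For the right one, take $b_k$ proportional to $\sqrt{\lambda_k}$ for $k\le T$, and zero otherwise. Now apply Theorem 3.1.

**Upper bounds in (ii)–(iv).** These use only (4) and $\lambda_k\asymp k^{-a}$. For $p=0$ we have $\gamma_t=\operatorname{tr}\Lambda$, and (6) gives
$$s_{k,T}\lesssim(1+T\lambda_k)^{-1}.\tag{7}$$
For $p=1$ and $a\ne3$, the sum in Lemma 3 is $\lesssim x^{1/\min(a,3)}$. Hence $x\gtrsim T^{\min(a,3)}$, and (6) gives
$$s_{k,T}\lesssim\big(1+T^{\min(a,3)}\lambda_k\big)^{-1/3}.\tag{8}$$
Multiplying by $\lambda_k$ and summing yields the upper bounds in (ii) and (iii). In (iii), use $\sum_k\lambda_k^{2/3}<\infty$ when $a>3/2$, and split the sum at $k=T$ when $a<3/2$.

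The rule in (iv) satisfies the hypothesis of Lemma 2 for both $p=0$ and $p=1$. Put
$$b=\frac{3(a-1)}{2a},\qquad K=\lceil T^{1-b}\rceil.$$
Using (7) for $k\le K$ and (8) for $k>K$, we obtain
$$r_T\lesssim K/T+T^{-a/3}K^{1-2a/3}\lesssim T^{-b}.$$

**A bound on the information in one efficient report.** Let $d_t$ be the distance from $c_t$ to the span of the earlier targets. Under all the rules considered, induction shows that this span contains the range of $A-I$. It therefore contains $A^{-1}c-c$, and so
$$\|A^{-1}c\|\ge d_t.\tag{9}$$

Given the past, $d_t^2$ is a weighted sum of independent $\chi_1^2$ variables. By eigenvalue interlacing, its $j$th largest weight is at least $\lambda_{j+t-1}$. Thus $d_t^2$ stochastically dominates $\lambda_{10t}\chi^2_{9t}$, which gives
$$(\mathbb E_{t-1}d_t^{-8})^{1/4}\lesssim t^{a-1}.\tag{10}$$
The case $t=1$ shows that $\mathbb E\|c\|^{-8}<\infty$.

Let $M_t=\Lambda^{1/2}A_t^{-1}\Lambda^{1/2}$. These operators decrease in $t$, and $\mathbb E\operatorname{tr}M_t=r_t$. Write
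$$v_t^0=\frac{c}{\|c\|},\qquad v_t^1=\frac{A^{-1}c}{\|A^{-1}c\|}.$$
Given the past, $\langle e_k,A^{-1}c\rangle$ is centered normal with variance $\langle e_k,M_{t-1}^2e_k\rangle/\lambda_k$. By (9), (10) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle e_k,v_t^0\rangle^2\lesssim\lambda_k,\qquad \mathbb E_{t-1}\langle e_k,v_t^1\rangle^2\lesssim t^{a-1}\lambda_k^{-1}\langle e_k,M_{t-1}^2e_k\rangle.\tag{11}$$

**Lower bound in (ii).** By Jensen's inequality and (11),
$$s_{k,T}\ge\frac1{\mathbb E\langle e_k,A_Te_k\rangle}\gtrsim(1+T\lambda_k)^{-1}.$$
This matches (7).

**Lower bound in (iii).** For $a<3/2$ or $a>3$, use Theorem 3.1(i). Let $3/2<a<3$. By (11),
$$\mathbb E_{t-1}\langle e_1,v_t^1\rangle^2\lesssim t^{a-1}(\operatorname{tr}M_{t-1})^2.$$
The upper bound already proved allows us to apply Lemma 4 with $G_t=(\operatorname{tr}M_t)^2$ and $\beta=2a/3$. It gives $\langle e_1,A_Te_1\rangle=O_P(T^{a/3})$. Hence
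$$r_T\ge\lambda_1\,\mathbb E\frac1{\langle e_1,A_Te_1\rangle}\gtrsim T^{-a/3}.$$

**Lower bound in (iv).** We first show, by the small-ball method of Mendelson (2015), that the operator norm of $M_t$ satisfies
$$\mathbb E\|M_t\|\lesssim(1+t)^{-1}.\tag{12}$$
Let $\phi(y)=\min(|y|,1)$. If $\langle z,\Lambda z\rangle=1$, then $\langle c,z\rangle$ is standard normal. Also, $\|c\|^2\le10\operatorname{tr}\Lambda$ with probability at least $0.9$. Hence $\mathbb E\phi(\langle v_1^0,z\rangle)\ge\mu$ for a constant $\mu>0$ not depending on $z$.

Put $\varepsilon=(\mu/8)^2$ and
$$\Delta=\sup_{\|z\|^2\le\varepsilon t}\Big\{\mathbb E\phi(\langle v_1^0,z\rangle)-\frac1t\sum_{s\le t}\phi(\langle v_s^0,z\rangle)\Big\}.$$
We use the symmetrization, contraction and bounded differences inequalities (Boucheron et al. 2013). Since $\phi$ is 1-Lipschitz, the first two give, with independent random signs $\epsilon_s$,
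$$\mathbb E\Delta\le\frac{2\sqrt{\varepsilon t}}t\,\mathbb E\Big\|\sum_{s\le t}\epsilon_sv_s^0\Big\|\le2\sqrt\varepsilon=\frac\mu4.$$
Changing one $v_s^0$ changes $\Delta$ by at most $1/t$. The third inequality therefore gives $\Pr(\Delta>\mu/2)\le e^{-t\mu^2/8}$.

Suppose that $\Delta\le\mu/2$ and $\langle z,\Lambda z\rangle=1$. Then either $\|z\|^2>\varepsilon t$, or $\sum_{s\le t}\langle v_s^0,z\rangle^2\ge t\mu^2/4$. Since $A_t\succeq I+\sum_{s\le t}v_s^0\otimes v_s^0$, it follows that $A_t\succeq\varepsilon t\Lambda$, and hence $\|M_t\|\le1/(\varepsilon t)$. We always have $\|M_t\|\le\lambda_1$, so (12) holds.

Now let $\Pi$ be the projection onto the span of $e_{K+1},\dots,e_{2K}$. The increment $A_t-A_{t-1}$ is the projection onto the span of $v_t^0$ and $v_t^1$. Their Gram matrix has smallest eigenvalue $1-|\langle v_t^0,v_t^1\rangle|$. Treating separately the cases $|\langle v_t^0,v_t^1\rangle|\le1/2$ and $|\langle v_t^0,v_t^1\rangle|>1/2$, we find
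$$\operatorname{tr}\{\Pi(A_t-A_{t-1})\}\le2\|\Pi v_t^0\|^2+2\|\Pi v_t^1\|^2+8\langle v_t^0,v_t^1\rangle^2.$$
We sum each of the three terms over $t\le T$.

- By (11), the first sum is $O_P(TK^{1-a})$.
- By (11), $\mathbb E_{t-1}\|\Pi v_t^1\|^2\lesssim K^at^{a-1}\|M_{t-1}\|\operatorname{tr}M_{t-1}$. By (12) and the upper bound in (iv), Lemma 4 applies to $G_t=\|M_t\|\operatorname{tr}M_t$ with $\beta=1+b$. Here $\beta<a$ because $a>3/2$. The second sum is thus $O_P(K^aT^{a-1-b})$.
- By (9), $\langle v_t^0,v_t^1\rangle^2\le V_t^2/(\|c\|^2d_t^2)$. Minkowski's inequality gives $(\mathbb E_{t-1}V_t^4)^{1/4}\lesssim\operatorname{tr}M_{t-1}$. By Hölder's inequality and (10), the conditional mean of the third term is $\lesssim t^{a-1}(\operatorname{tr}M_{t-1})^2$. Lemma 4 with $\beta=2b<a$ shows that the third sum is $O_P(T^{a-2b})$.

Since $(1-b)(2a-1)=2+b-a$, we have $K^aT^{a-1-b}\asymp TK^{1-a}$. Since $a<3$, we have $T^{a-2b}\lesssim TK^{1-a}$. Finally $K\lesssim TK^{1-a}$, because $a(1-b)=(3-a)/2<1$. Therefore $\operatorname{tr}(\Pi A_T)=O_P(TK^{1-a})$, and
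$$r_T\ge\lambda_{2K}\,\mathbb E\frac{K^2}{\operatorname{tr}(\Pi A_T)}\gtrsim\frac KT\ge T^{-b}.\qquad∎$$

### Proof of Theorem 3.3

We use two inequalities. First, for every $z\ne0$, the Cauchy–Schwarz inequality gives
$$\frac1{V_t^Q}\le\frac{\|z\|^2+\langle z,Qz\rangle}{\langle c,z\rangle^2}.\tag{13}$$
Second, for a unit vector $f$ and $x\ge0$, the Sherman–Morrison formula and $A_T\preceq(1+T)I$ give
$$\sum_{t\le T}\langle f,(A_{t-1}+xI)^{-1}v_t\rangle^2\le2\Big(\frac1{1+x}-\frac1{1+x+T}\Big).\tag{14}$$
Put $w_t=A_{t-1}^{-1}v_t$ and $q_t=\langle w_t,Qw_t\rangle$. Applying (14) with $x=0$ to the eigenvectors of $Q$ gives $\sum_tq_t\le2T$. Neither $v_t$ nor $V_t/V_t^Q$ depends on the length of $c_t$, so we take $c=A^pv$.

**Upper bound for $p=0$.** Here $\|w_t\|^2\le V_t\le1$. Taking $z=w_t$ and $z=v_t$ in (13) gives
$$V_t/V_t^Q\le1+\min(q_t/V_t,\,TV_t)\le1+\sqrt{Tq_t}.$$
Hence $L_T(0)\le1+\sqrt{2T}$.

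**Upper bound for $p=1$.** Here $V_t=1+\sum_{s<t}\langle v_s,v_t\rangle^2$. The same two choices of $z$ give
$$V_t/V_t^Q\le\min\{V_t(1+q_t),\ 1+\langle v_t,Qv_t\rangle/V_t\}.$$
Let $N=T^{1/3}$. The indices with $V_t\le N$ contribute at most $3NT$ to the sum of the ratios.

For $j\ge0$, let $S_j=\{t:2^jN<V_t\le2^{j+1}N\}$. The squared Hilbert–Schmidt norm of $\sum_{t\in S_j}v_t\otimes v_t$ is at most $2\sum_{t\in S_j}V_t\le2^{j+2}NT$. Therefore
$$\sum_{t\in S_j}\frac{\langle v_t,Qv_t\rangle}{V_t}\le\frac{T(2^{j+2}NT)^{1/2}}{2^jN}=2^{1-j/2}T^{4/3}.$$
Summing over $j$ gives $L_T(1)\le11T^{1/3}$.

**Upper bound for $p=1/2$.** Here $V_t=1$. With $z_t=A^{-1/2}v_t$, inequality (13) gives $V_t/V_t^Q\le1+\langle z_t,Qz_t\rangle$. We use the representation
$$A^{-1/2}=\frac1\pi\int_0^\infty x^{-1/2}(A+xI)^{-1}dx.$$
By Minkowski's inequality and (14), every unit vector $f$ satisfies
$$\Big(\sum_{t\le T}\langle f,z_t\rangle^2\Big)^{1/2}\le\frac{\sqrt2}\pi\int_0^\infty\Big\{\frac{T}{x(1+x)(1+x+T)}\Big\}^{1/2}dx\le\frac{\sqrt2}\pi(4+\log T).$$
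The last step splits the integral at $1$ and $T$. Apply this bound to the eigenvectors of $Q$ and use $2/\pi^2<1/4$.

**Lower bounds.** Take a unit vector $e$ and unit vectors $f_j\perp e$, any two of which are equal or orthogonal. For $\alpha^2+\beta^2=1$ set
$$v_{2j-1}=\alpha e+\beta f_j,\qquad v_{2j}=\alpha e-\beta f_j,\qquad c_t=A_{t-1}^pv_t.$$
By induction, rule $p$ produces exactly these $v_t$ from these targets.

For $t=2j-1$ the cross terms in $A_{t-1}$ cancel. Thus $e$ is an eigenvector with eigenvalue $a_0=1+(t-1)\alpha^2$. Likewise, $f_j$ is an eigenvector with eigenvalue $a_1=1+2\beta^2\#\{i<j:f_i=f_j\}$. Hence
$$c_t=\alpha a_0^pe+\beta a_1^pf_j,\qquad V_t=\alpha^2a_0^{2p-1}+\beta^2a_1^{2p-1}.$$
We consider only odd $t\in[T/2,T]$, with $T$ large.

If $p>1/2$, put $\varepsilon=(2p-1)/(2p+1)$. Take $\alpha^2=T^{-\varepsilon}$, mutually orthogonal $f_j$, and $Q=T\,e\otimes e$. Then $a_0\asymp T^{1-\varepsilon}$ and $a_1=1$. It follows that $V_t\gtrsim T^\varepsilon$ and $V_t^Q\lesssim1$.

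If $p<1/2$, put $\varepsilon=1/2-p$. Take $\beta^2=T^{-\varepsilon}$, and let $f_j$ cycle through $m=\lceil T^{1-\varepsilon}\rceil$ orthogonal vectors. Let $Q$ have eigenvalue $T/2$ on $e$ and $T/(2m)$ on each of these vectors. Then $1\le a_1\le2$, so $V_t\gtrsim T^{-\varepsilon}$. On the other hand,
$$V_t^Q\lesssim T^{2p-1}+\beta^2m/T\lesssim T^{-2\varepsilon}.$$

In both cases a fixed fraction of the studies has $V_t/V_t^Q\gtrsim T^\varepsilon$. ∎

### Proof of Theorem 4.1

After the probability transform, the targets are $c(U_t)$, where $c(u)=1_{[0,u]}-u$ and the $U_t$ are independent and uniform on $(0,1)$. With $e_k(y)=\sqrt2\cos(k\pi y)$ we obtain
$$\lambda_k=(k\pi)^{-2},\qquad \xi_k=\sqrt2\sin(k\pi U).$$
Thus (4) holds with $\kappa=2$. Theorem 3.1, the evaluation of $r_T^*$ above, and inequalities (7) and (8) give the third line and both remaining upper bounds.

For the stand-alone rule, $\|c(u)\|^2=u(1-u)$, so $\mathbb E\langle e_k,v_t\rangle^2\lesssim k^{-2}\log(2k)$. By Jensen's inequality, $s_{k,T}\gtrsim1$ for $k\ge(T\log T)^{1/2}$. Summing $\lambda_k$ over these $k$ gives the lower bound.

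For the efficient rule, fix $t$. Let $\delta(u)$ be the distance from $u$ to the nearest of the points $0,1,U_1,\dots,U_{t-1}$. If $u_-<u<u_+$ are the neighbouring points, the squared distance from $c(u)$ to the span of the earlier targets is
$$\frac{(u-u_-)(u_+-u)}{u_+-u_-}\ge\frac{\delta(u)}2.$$
Put $V(u)=\langle c(u),A^{-1}c(u)\rangle$ and $\bar V=\int_0^1V(u)\,du=\operatorname{tr}M_{t-1}$. We have $\langle e_1,A^{-1}e_1\rangle\le\bar V/\lambda_1$. By (9) and the Cauchy–Schwarz inequality,
$$\langle e_1,v_t\rangle^2\lesssim\min\{1,\ \bar V\,V(U_t)/\delta(U_t)\}.$$

Divide $[0,1]$ into $t$ equal cells, and let $N_t$ be the largest number of the points $U_1,\dots,U_{t-1}$ in one cell. Since $\|c(u)-c(u')\|^2\le|u-u'|$, each cell $C$ satisfies
$$\sup_{u\in C}V(u)\le2t\int_CV+\frac2t,\qquad \int_C\frac{du}{\max\{\delta(u),t^{-3}\}}\lesssim(N_t+2)\log(2t).$$
Also, the set $\{u:\delta(u)<t^{-3}\}$ has measure at most $4t^{-2}$. Finally, $A\preceq tI$ gives $\bar V\ge1/(6t)$. Combining these bounds,
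$$\mathbb E_{t-1}\langle e_1,v_t\rangle^2\lesssim(N_t+2)\log(2t)\;t\,(\operatorname{tr}M_{t-1})^2.$$

A given cell contains at least $m$ points with probability at most $1/m!$. A union bound therefore gives $\max_{t\le T}N_t=O_P(\log T)$. Lemma 4, with $a=2$ and $\beta=4/3$, now yields $\langle e_1,A_Te_1\rangle=O_P(T^{2/3}\log^2T)$. Hence
$$r_T\ge\lambda_1\,\mathbb E\frac1{\langle e_1,A_Te_1\rangle}\gtrsim T^{-2/3}\log^{-2}T.\qquad∎$$
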